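# A Short Proof of the Label Noise Robustness of Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Einbinder, Feldman, Bates, Angelopoulos, Gendler and Romano, which bounds from both sides the coverage of clean labels by conformal sets calibrated on noisy ones. Its known proof transfers the conformal guarantee from a noisy test label to the clean one. We give a self-contained proof that bypasses this guarantee: compare each calibration score with a uniform random variable, sort, and take expectations. Both bounds follow together, ties need no separate treatment, and the noisy scores need not be exchangeable. The original upper bound requires an unstated condition on ties, and we prove it under the weakest condition that makes it valid for all sample sizes and levels.

## 1 Introduction

The labels used to calibrate a predictive model often come from hurried annotators or imprecise instruments, whereas the user wants to know the true outcome. Conformal prediction (Vovk et al., 2005) produces sets that cover a test label distributed like the calibration labels. When those labels are corrupted, its guarantee concerns the wrong target.

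Einbinder et al. (2024, Theorem 1) showed that this is often harmless. If noise makes the non-conformity scores stochastically larger, the sets cover the clean label at the nominal rate or above. The excess is controlled by the gap between the two score distribution functions. Their proof is brief because it quotes the lower and upper coverage guarantees of conformal prediction for a hypothetical noisy test label.

In this paper, we prove the theorem without that label and without either guarantee. The idea is to apply the noise assumption to each calibration score *before* sorting, rather than to the threshold afterwards. The whole theorem then reduces to one two-sided inequality about a single score. The tools are classical, and Section 3.1 gives their sources.

## 2 Coverage Under Label Noise

### 2.1 Problem Setup

Let $(X_i,Y_i,\tilde Y_i)$, $i=1,\dots,n$, be i.i.d. triples of features, clean label and noisy label. Let $(X_{\rm test},Y_{\rm test})$ be a copy of $(X_1,Y_1)$ independent of these triples. Fix a measurable score function $s:\mathcal X\times\mathcal Y\to\mathbb R$ and a level $\alpha\in(0,1)$.

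**Recipe 1 (Calibration on noisy labels).**

1. Compute the scores $\tilde s_i=s(X_i,\tilde Y_i)$ and put $k=\lceil (n+1)(1-\alpha)\rceil$.
2. Let $\hat q$ be the $k$-th smallest score, with $\hat q=+\infty$ if $k=n+1$.
3. Output $\widehat{\mathcal C}_{\rm noisy}(x)=\{y:s(x,y)\le\hat q\}$.

Denote the clean and noisy score distribution functions by
$$F(t)=\mathbb P\big(s(X_{\rm test},Y_{\rm test})\le t\big),\qquad G(t)=\mathbb P(\tilde s_1\le t),$$
and write $G(t-)=\mathbb P(\tilde s_1<t)$ for the left limit. Throughout, $u\ge0$ is a constant.

### 2.2 Theoretical Analysis

#### 2.2.1 General Analysis

The first statement below says that noise which inflates the scores preserves validity. The second says that a small inflation causes little over-coverage.

**Theorem 1.** *If*
$$G(t)\le F(t)\quad\text{for all }t,\tag{A}$$
*then*
$$\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\ge1-\alpha.\tag{1}$$
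*If*
$$F(t)\le G(t-)+u\quad\text{for all }t,\tag{B}$$
*then*
$$\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\le1-\alpha+\frac1{n+1}+u.\tag{2}$$

The lower bound is exactly that of Einbinder et al. Their upper bound is stated with $G(t)$ in place of $G(t-)$, and its proof quotes a guarantee for noisy scores that are almost surely distinct. In that case $G$ is continuous and the two statements coincide. With ties, the original statement can fail; see Section 2.3.

To see why the theorem holds, think of $F(\tilde s_i)$ as the clean coverage obtained by using $\tilde s_i$ as the threshold. The hypotheses place this number between $U_i$ and $U_i+u$, where the $U_i$ are independent uniform variables. Recipe 1 selects the $k$-th smallest of these coverages, and the $k$-th smallest $U_i$ has mean $k/(n+1)$. The proof appears in Appendix A.1.

Table 1 compares this argument with the original one, including the usual proofs of the guarantees it quotes (see Angelopoulos et al., 2024, Chapter 3). The original argument is already elementary, so the saving is in the number of steps and assumptions.

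*Table 1: Ingredients of the two complete proofs.*

| Ingredient | Transfer proof | Present proof |
|---|---|---|
| Auxiliary construction | A noisy test label | Sampling by inversion |
| Symmetry | Exchangeability of $n+1$ noisy scores | Rank of one uniform variable |
| Conformal lower bound, allowing ties | Needed | Not used |
| Conformal upper bound, excluding ties | Needed | Not used |
| Use of the noise assumption | At the threshold, after conditioning | At each score, pointwise |
| Identically distributed noisy scores | Needed | Can be dropped |

#### 2.2.2 Annotator-Dependent Noise

Because the proof treats one score at a time, it also applies when annotators differ in quality or are influenced by earlier examples. The noisy scores are then not exchangeable, so the standard conformal guarantee is not available to transfer.

**Proposition 1.** *Let $\tilde s_1,\dots,\tilde s_n$ have any joint law and be independent of the test point. Let $G_i$ be the conditional distribution function of $\tilde s_i$ given $\tilde s_1,\dots,\tilde s_{i-1}$. If almost surely every $G_i$ satisfies (A), then (1) holds. If almost surely every $G_i$ satisfies (B), then (2) holds.*

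For example, suppose that in a classification task the $i$-th label is replaced with probability $\epsilon_i$ by a uniformly drawn class, independently of everything else. Let $H$ be the distribution function of the score of a uniformly drawn class. Then $G_i=(1-\epsilon_i)F+\epsilon_iH$, so (1) holds for any rates $\epsilon_i$ as soon as $H\le F$. If $F$ is continuous, then $G_i(t-)\ge F(t)-\epsilon_i$, so (2) holds with $u=\max_i\epsilon_i$. Proposition 1 is proved in Appendix A.2.

### 2.3 Disclaimer: Tied Scores

We return to the i.i.d. setting. The condition $F\le G+u$ alone does not imply (2). For the constant score $s\equiv0$, we have $F=G$ and may take $u=0$. The coverage is $1$, while for $n=99$ and $\alpha=0.1$ the right side of (2) is $0.91$.

Only atoms shared by the clean and noisy scores can cause this failure. Write $\Delta F(t)$ and $\Delta G(t)$ for the jumps at $t$, and put
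$$\tau=\sup_t\min\{\Delta F(t),\Delta G(t)\}.$$

**Corollary 1.** *If $F(t)\le G(t)+u$ for all $t$, then (2) holds with $u+\tau$ in place of $u$. In particular, the upper bound holds as originally stated whenever the two score distributions have no common atom.*

The next result shows that nothing is lost by using (B). It covers every $F$, $G$ and $u$ for which the original conclusion is true at all sample sizes and levels.

**Proposition 2 (The conditions are necessary).** *Fix $F$, $G$ and $u$. If (1) holds for all $n$ and $\alpha$, then (A) holds. If (2) holds for all $n$ and $\alpha$, then (B) holds.*

Both proofs are in Appendix A.3.

## 3 Discussion

### 3.1 Related Work

Apart from the treatment of ties, Theorem 1 is due to Einbinder et al. (2024). Sesia et al. (2023) bound the change in coverage through the expected difference of the two distribution functions at the threshold, and explicitly assume distinct scores for their upper bound. Clarkson et al. (2024) use the transfer argument under Huber contamination. Angelopoulos et al. (2024, Theorem 3.11) give an upper bound for exchangeable data that accounts for ties.

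Our tools come from the theory of tolerance limits. The reduction of coverage to uniform order statistics goes back to Wilks (1941), and its extension to arbitrary distributions by inversion to Scheffé and Tukey (1945). When $F=G$, our argument is essentially theirs. Vovk (2012) and Hulsman (2022) connect this theory with conformal prediction. Coupling through common uniform variables, including the sequential version used for Proposition 1, is standard in the study of stochastic orders (Shaked and Shanthikumar, 2007).

The closest recent work is Ramos et al. (2026). For i.i.d. calibration scores with continuous $G$, they represent the calibration-conditional coverage as $F(G^{-1}(B))$ with $B\sim\mathrm{Beta}(k,n+1-k)$. The continuous case of Theorem 1 can also be deduced from that representation. Comparing before sorting dispenses with the beta law, continuity and a common map $F\circ G^{-1}$. Paul and Kuchibhotla (2026) prove coverage bounds for order statistics with errors of Kolmogorov–Smirnov type, allowing atoms and non-identical distributions.

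The contribution here is the use of these classical tools to obtain both halves of the label noise theorem from one inequality, under necessary and sufficient conditions.

### 3.2 Future Research Direction

Proposition 1 charges every calibration point the gap $u$ of the worst annotator. It would be useful to know the sharp upper bound in terms of individual gaps $u_1,\dots,u_n$. One may also ask for a similar proof for conformal risk control, where the threshold is no longer an order statistic.

## Appendix A. Mathematical Proofs

### A.1 General Analysis

**Proof of Theorem 1.** Since $1-\alpha\le\frac k{n+1}\le1-\alpha+\frac1{n+1}$, it suffices to show that the coverage is at least $\frac k{n+1}$ under (A) and at most $\frac k{n+1}+u$ under (B). If $k=n+1$, the coverage is $1$ and both claims hold. Assume $k\le n$. By independence of the test point, the coverage equals $\mathbb E\,F(\hat q)$.

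*Compare.* Take i.i.d. uniform variables $U_1,\dots,U_n$ on $(0,1)$ and realize the scores as
$$\tilde s_i=\min\{t:G(t)\ge U_i\}.$$
The minimum exists by right-continuity, and the scores have the correct law because $\tilde s_i\le t$ exactly when $U_i\le G(t)$. By construction, $G(\tilde s_i-)\le U_i\le G(\tilde s_i)$. Hence
$$U_i\overset{\rm(A)}{\le}F(\tilde s_i)\overset{\rm(B)}{\le}U_i+u.\tag{3}$$

*Sort.* Raising entries of a list cannot lower its $k$-th smallest entry, and $F$ is nondecreasing. Writing $U_{(k)}$ for the $k$-th smallest of $U_1,\dots,U_n$, we get
$$U_{(k)}\overset{\rm(A)}{\le}F(\hat q)\overset{\rm(B)}{\le}U_{(k)}+u.\tag{4}$$

*Average.* A further independent uniform variable $U_0$ is equally likely to have each rank among $U_0,\dots,U_n$, so
$$\mathbb E\,U_{(k)}=\mathbb P(U_0<U_{(k)})=\frac k{n+1}.$$
Taking expectations in (4) gives both claims. ∎

### A.2 Annotator-Dependent Noise

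**Proof of Proposition 1.** Realize the scores successively as $\tilde s_i=\min\{t:G_i(t)\ge U_i\}$, where $G_i$ is a regular conditional distribution function evaluated at the scores already generated. Since $U_i$ is independent of those scores, this produces the correct joint law. Again $G_i(\tilde s_i-)\le U_i\le G_i(\tilde s_i)$, so (3) holds almost surely. The rest of the proof of Theorem 1 is unchanged. ∎

### A.3 Tied Scores

**Proof of Corollary 1.** The hypothesis and its left limit give, respectively,
$$F(t)\le G(t-)+u+\Delta G(t)\qquad\text{and}\qquad F(t)\le G(t-)+u+\Delta F(t).$$
Thus (B) holds with $u+\tau$, and Theorem 1 applies. ∎

**Proof of Proposition 2.** Fix $t$. For fixed $\alpha$, we have $k/n\to1-\alpha$ as $n\to\infty$.

Suppose (1) always holds. If $G(t)=0$, then (A) holds at $t$. Otherwise, choose $\alpha$ with $0<1-\alpha<G(t)$. By the law of large numbers, with probability tending to one at least $k$ scores are at most $t$, so $\mathbb P(\hat q>t)\to0$. Therefore
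$$1-\alpha\le\mathbb E\,F(\hat q)\le F(t)+\mathbb P(\hat q>t)\longrightarrow F(t).$$
Letting $1-\alpha$ increase to $G(t)$ gives (A).

Suppose (2) always holds. If $G(t-)=1$, then (B) holds at $t$. Otherwise, choose $\alpha$ with $G(t-)<1-\alpha<1$. With probability tending to one, fewer than $k$ scores are strictly below $t$, so $\mathbb P(\hat q\ge t)\to1$. Moreover,
$$F(t)\,\mathbb P(\hat q\ge t)\le\mathbb E\,F(\hat q)\le1-\alpha+\frac1{n+1}+u.$$
Letting $n\to\infty$ and then letting $1-\alpha$ decrease to $G(t-)$ gives (B). ∎
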